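# Minimum-norm solutions of Lipschitz accretive equations in $L_p$: a sharp approximation threshold and a method with polynomially many evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Hilbert space, iterative regularization finds the minimum-norm solution of a monotone equation. In $L_p$ it generally selects another solution. We study the cost of minimizing the norm when $1<p<\infty$, $p\ne2$, and the operator is everywhere defined, Lipschitz and accretive, with a zero in the unit ball. A point with arbitrarily small residual, whose norm is at most $K$ times the minimum up to an arbitrarily small error, can be found with a dimension-independent number of evaluations if and only if $K$ is at least Franchetti's constant $\kappa_p>1$. Iterative regularization attains this factor. For $1\le K<\kappa_p$ and a small fixed tolerance, deterministic methods need $\Omega(d)$ evaluations in $\ell_p^d$ and randomized methods need $\Omega(\sqrt{d/\log d})$. Conversely, we attain $K=1$ in $\ell_p^d$ with $O_p(d^3\log^5(dL/\varepsilon))$ evaluations, where $L$ is the Lipschitz constant and $\varepsilon$ the tolerance. Only evaluations are counted, not arithmetic operations. Finally, for a probability measure $\mu$, a deterministic method converging strongly to the minimum-norm zero of every such operator exists exactly when $L_p(\mu)$ is separable.

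**MSC:** Primary 47J25; 47H06; secondary 47H09; 65Y20

**Keywords:** minimum-norm solution; accretive operator; pseudocontractive mapping; iterative regularization; oracle complexity

## 1 Introduction

Let $1<p<\infty$ and $p'=p/(p-1)$, and let $X=L_p(\mu)$ be real. Write $Jx=|x|^{p-1}\operatorname{sgn}x$ for the gradient of $\frac1p\|x\|^p$. An operator $A:X\to X$ is *accretive* if

$$\langle Ax-Ay,J(x-y)\rangle\ge0\quad\text{for all }x,y\in X. \tag{1.1}$$

For $p=2$ this is monotonicity. A mapping $T$ is *pseudocontractive* if $I-T$ is accretive; nonexpansive mappings are examples. For a continuous accretive operator with a zero, the minimum-norm problem is to find the unique $x^*$ with

$$Ax^*=0,\qquad \|x^*\|=m(A):=\min\{\|z\|:Az=0\}. \tag{1.2}$$

Zhou, Zhou and Wang [1] treated the minimum-norm problem for monotone variational inequalities on a closed convex subset $C$ of a Hilbert space. They used the recursion

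$$x_{n+1}=P_C[(1-\alpha_n)x_n-\beta_nAx_n] \tag{1.3}$$

and applied it to pseudocontractions; see also [2]. Schemes of this kind go back to Halpern [3], Bruck [4], and Bakushinskii and Polyak [5].

Outside Hilbert spaces, regularization no longer minimizes the norm. Reich [6] showed that in a uniformly smooth space the regularized solutions converge to the image of the origin under the sunny nonexpansive retraction onto $A^{-1}0$. This point generally differs from $x^*$. For a nonexpansive mapping $T$, Matsushita and Takahashi [7] obtained convergence to the metric projection. Their steps use closed convex hulls of entire sets of approximate fixed points, which finitely many values of $T$ do not determine.

The complexity of finding *some* approximate fixed point in a normed space has been studied extensively; recent work includes [8–10]. Haslebacher, Lill, Schnider and Weber [11] showed that, for contractions of a cube in $\ell_p^d$, it suffices to use $d^2$ evaluations up to logarithmic factors. These results do not minimize the norm over the solution set. The difficulty is that an evaluation at $y$ restricts a zero $z$ by the inequality $\langle Ay,J(y-z)\rangle\ge0$. For $p\ne2$, this generally defines a nonconvex set.

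**Questions**

1. How close to $m(A)$ can a method come if its number of evaluations is independent of the dimension?
2. Can $m(A)$ itself be approached in $\ell_p^d$ with polynomially many evaluations?
3. In which spaces $L_p(\mu)$ does some method converge strongly to $x^*$?

Throughout, $L\ge2$ and $0<\varepsilon\le1/2$. Let $\mathcal A_L(X)$ be the class of $L$-Lipschitz accretive operators $X\to X$ having a zero in the closed unit ball. For $K\ge1$, call $x$ a *$(K,\varepsilon)$-solution* if

$$\|Ax\|\le\varepsilon,\qquad \|x\|\le K\,m(A)+\varepsilon. \tag{1.4}$$

As $\varepsilon\to0$, $(1,\varepsilon)$-solutions converge in norm to $x^*$ (Lemma 2.1).

A *method* chooses its evaluation points and its output as arbitrary functions of the values already observed. A randomized method may also use a random seed. Values are exact, and the cost is the worst-case number of evaluations. Define

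$$\kappa_p(u)=\big(u^{p-1}+(1-u)^{p-1}\big)^{1/p}\big(u^{p'-1}+(1-u)^{p'-1}\big)^{1/p'},\qquad \kappa_p=\max_{0\le u\le1}\kappa_p(u). \tag{1.5}$$

Clearly $\kappa_p\le2$. Hölder's inequality gives $\kappa_p\ge1$, with equality only for $p=2$.

**Theorem 1.1** *The following hold for operators in $\mathcal A_L(X)$.*

(a) *In every $X=L_p(\mu)$, recursion (1.3), without the projection and with suitable constant parameters, finds a $(\kappa_p,\varepsilon)$-solution with $O(L^2\varepsilon^{-2}\log(L/\varepsilon))$ evaluations.*

(b) *Let $p\ne2$, $1\le K<\kappa_p$ and $\varepsilon\le\varepsilon_0(p,K)$. Finding a $(K,\varepsilon)$-solution in $\ell_p^d$ requires $\Omega(d)$ evaluations deterministically, and $\Omega(\sqrt{d/\log d})$ evaluations with success probability $1/2$. In an infinite-dimensional $L_p(\mu)$, no fixed number of evaluations suffices.*

(c) *For $p\ne2$ and $d\ge2$, a deterministic method finds a $(1,\varepsilon)$-solution in $\ell_p^d$ with $O_p(d^3\log^5(dL/\varepsilon))$ evaluations.*

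This answers Questions 1 and 2. Theorem 4.2 answers Question 3 for deterministic methods and probability measures.

Parts (b) and (c) have a common source: for $p\ne2$, the best constant approximation in $L_p$ differs from the average. This difference allows a small solution to be hidden. It also allows us to approximate a majority operation by a composition of means of logarithmic depth. Using that operation, we separate a point with large residual from the zeros by a linear inequality in only two coordinates.

The role of two-coordinate half-spaces in the geometry of nonexpansive retracts of $\ell_p$ is known from Beauzamy and Maurey [12] and Davis and Enflo [13]. The passage from a majority operation to pairs of coordinates is the argument of Baker and Pixley [14]. What we add is a quantitative version for approximate zeros, which may lie far from all exact zeros, and a way to find the separating inequality from evaluations. The lower bounds follow the resisting-oracle and hidden-chain techniques of Nemirovski and Yudin [15, 16].

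## 2 Preliminaries

For continuous accretive $A:X\to X$ and $\lambda>0$, the resolvent $R_\lambda=(I+\lambda A)^{-1}$ is everywhere defined and nonexpansive [17]. Its fixed points are the zeros of $A$, and

$$\|R_\lambda y-y\|\le\lambda\|Ay\|,\qquad AR_\lambda y=(y-R_\lambda y)/\lambda. \tag{2.1}$$

Since $X$ is strictly convex, $A^{-1}0$ is closed and convex.

**Lemma 2.1** *Let $A:X\to X$ be continuous and accretive, with a zero. If $Ax_n\to0$ and $\limsup\|x_n\|\le m(A)$, then $x_n\to x^*$.*

*Proof* By (2.1), $x_n-R_1x_n\to0$. Browder's demiclosedness principle [18] shows that every weak cluster point is a zero. Its norm is at most $m(A)$, so it equals $x^*$. Thus $x_n\rightharpoonup x^*$ and $\|x_n\|\to\|x^*\|$. Uniform convexity gives norm convergence. □

**Lemma 2.2** (see [19]) *Put $q=\max\{p,2\}$. There is $c_p>0$ such that, whenever $\|u\|,\|u+h\|\le D$,*

$$\|u+h\|^p\ge\|u\|^p+p\langle h,Ju\rangle+c_pD^{p-q}\|h\|^q. \tag{2.2}$$

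**Lemma 2.3** (Franchetti [20]; see also [21]) *On every probability space, $\|f-\mathbb Ef\|_p\le\kappa_p\|f\|_p$ for all real $f\in L_p$.*

**Lemma 2.4**

(i) *If $y,z\in X$ and $\langle y,J(z-y)\rangle\ge0$, then $\|y\|\le\kappa_p\|z\|$.*

(ii) *If $1\le K<\kappa_p$, there is a random variable $V$, taking two nonzero values with rational probabilities, such that*

$$\mathbb E\,JV=0,\qquad \|1+V\|_p<1/K. \tag{2.3}$$

*Proof* (i) Assume $y\ne0$. The convex function $s\mapsto\|z-sy\|^p$ attains its minimum at some $s\ge1$. Replacing $y$ by $sy$, we may assume that $v=z-y$ satisfies $\langle y,Jv\rangle=0$. The case $v=0$ is trivial.

Otherwise, equip $\{v\ne0\}$ with the probability measure $|v|^p\,d\mu/\|v\|^p$. The function $f=z/v$ has mean $1$, and $f-1=y/v$. Lemma 2.3 gives

$$\int_{v\ne0}|y|^p\,d\mu\le\kappa_p^p\int_{v\ne0}|z|^p\,d\mu.$$

On $\{v=0\}$ we have $y=z$, so (i) follows.

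(ii) For $0<u<1$, put

$$a=u^{p-1}+(1-u)^{p-1},\qquad b=u^{p'-1}+(1-u)^{p'-1},\qquad t=u^{p-1}/a.$$

The map $u\mapsto t$ is a homeomorphism of $(0,1)$. We can therefore choose $u$ with $\kappa_p(u)>K$ and $t$ rational. Let $V$ take the values

$$V_1=u^{p'-2}/b-1,\qquad V_2=(1-u)^{p'-2}/b-1$$

with probabilities $t$ and $1-t$. Then $uV_1+(1-u)V_2=0$, which gives $\mathbb E\,JV=0$. Since $p-1+p(p'-2)=p'-1$,

$$\mathbb E|1+V|^p=\frac{b}{ab^p}=\kappa_p(u)^{-p}<K^{-p}.$$

In particular $V$ is not identically zero, so both its values are nonzero. □

**Lemma 2.5** *Let $A:X\to X$ be accretive and $L$-Lipschitz. Let $u\in X$, $0<\gamma\le1$, $\beta=\gamma/(8L^2)$ and $y=R_{1/\gamma}u$. For every $x$, the point $x^+=x-\beta(Ax+\gamma(x-u))$ satisfies*

$$\|x^+-y\|\le\Big(1-\frac{\gamma^2}{32L^2}\Big)\|x-y\|.$$

*Proof* The operator $Bx=Ax+\gamma(x-u)$ is $2L$-Lipschitz and vanishes at $y$. By accretivity of $A$,

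$$(1+\beta\gamma)\|x^+-y\|\le\|x^+-y+\beta Bx^+\|\le\|x-y\|+\beta\|Bx^+-Bx\|.$$

The right side is at most $(1+4\beta^2L^2)\|x-y\|=(1+\beta\gamma/2)\|x-y\|$. Finally, $(1+\beta\gamma/2)/(1+\beta\gamma)\le1-\beta\gamma/4$. □

The next two lemmas adapt the centerpoint method of [11] to accretive operators. We prove the forms that we need.

**Lemma 2.6** *Let $U$ be uniformly distributed on a bounded measurable set $Z\subset\ell_p^d$ of positive volume. There is $y$ such that*

$$\mathbb P\{\langle a,J(y-U)\rangle\le0\}\ge\frac1{d+1}\quad\text{for every }a\in\mathbb R^d.$$

*Proof* Let $\Gamma(y)$ be the set of $\xi$ such that $\mathbb P\{\langle a,J(y-U)-\xi\rangle\le0\}\ge1/(d+1)$ for every $a$. It is nonempty by Rado's centerpoint theorem [22]. It is convex and lies in the closed convex hull of $J(y-Z)$. Fatou's lemma shows that $\Gamma$ has closed graph. Moreover,

$$\langle y,J(y-u)\rangle\ge\|y-u\|^{p-1}(\|y-u\|-\|u\|).$$

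Hence $\langle y,\xi\rangle>0$ whenever $\xi\in\Gamma(y)$ and $y$ lies on the boundary of a sufficiently large Euclidean ball $E$ centered at $0$.

Let $P_E$ be the Euclidean projection. Apply Kakutani's theorem to $(y,\xi)\mapsto\{P_E(y-\xi)\}\times\Gamma(y)$ on the product of $E$ with a ball containing $\Gamma(E)$. At a fixed point we have $\langle y,\xi\rangle\le0$. Thus $y$ is interior to $E$, and so $\xi=0$. □

**Lemma 2.7** *Let $B:\ell_p^d\to\ell_p^d$ be accretive and $L_B$-Lipschitz. Let $L_B,D\ge2$ and $0<\gamma\le1$. Suppose that $\|z\|\le D$ and $\|Bz\|\le\gamma$ for some unknown $z$. Then $O(d^2\log(L_BD/\gamma))$ evaluations suffice to find $y$ with $\|y\|\le4D$ and $\|By\|\le5D\gamma$.*

*Proof* Let $u$ be the zero of $G=B+\gamma I$. Accretivity gives $\gamma\|y-u\|\le\|Gy\|$ for every $y$. Taking $y=z$, we get $\|u\|\le3D$. It is therefore enough to find $y$ with $\|Gy\|\le\gamma$.

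Start with the ball $Z$ of radius $4D$. Evaluate $G$ at a point $y$ supplied by Lemma 2.6. If $\|Gy\|>\gamma$, replace $Z$ by

$$\{v\in Z:\langle Gy,J(y-v)\rangle>0\}$$

and repeat. Each step multiplies the volume by at most $1-1/(d+1)$.

Put $r=\gamma^2/(16L_B^2)$. If $\|Gy\|>\gamma$ and $\|v-u\|\le r$, then $\|y-v\|\ge\gamma/(4L_B)$ and $\|Gv\|\le\gamma^2/(8L_B)$. Consequently,

$$\langle Gy,J(y-v)\rangle\ge\|y-v\|^{p-1}\big(\gamma\|y-v\|-\|Gv\|\big)>0.$$

The ball of radius $r$ about $u$ thus remains in $Z$. Comparing volumes, the procedure stops within $d(d+1)\log(4D/r)+1$ steps. □

## 3 Main results

We begin with the factor achieved by iterative regularization.

**Theorem 3.1** *Let $A\in\mathcal A_L(X)$, $\gamma=\varepsilon/4$ and $\beta=\gamma/(8L^2)$. Define*

$$x_0=0,\qquad x_{n+1}=(1-\beta\gamma)x_n-\beta Ax_n. \tag{3.1}$$

*Then $x_n$ is a $(\kappa_p,\varepsilon)$-solution whenever $n\ge512L^2\varepsilon^{-2}\log(4L/\varepsilon)$.*

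*Proof* Put $y=R_{1/\gamma}0$, so that $Ay=-\gamma y$. Then

$$\gamma\langle y,J(x^*-y)\rangle=\langle Ax^*-Ay,J(x^*-y)\rangle\ge0.$$

Lemma 2.4(i) gives $\|y\|\le\kappa_pm(A)\le2$, and hence $\|Ay\|\le\varepsilon/2$. By Lemma 2.5, $\|x_n-y\|\le\varepsilon/(2L)$. Both inequalities in (1.4) follow. □

No method with a dimension-independent cost achieves a smaller factor.

**Theorem 3.2** *Let $p\ne2$ and $1\le K<\kappa_p$. There are $c,\varepsilon_0,d_0>0$, depending only on $p$ and $K$, with the following property. Let $\varepsilon\le\varepsilon_0$, $d\ge d_0$ and $\dim X\ge d$. Consider operators $A=I-T$, where $T:X\to X$ is nonexpansive and has a fixed point in the unit ball.*

(i) *A deterministic method that always returns a $(K,\varepsilon)$-solution needs at least $cd$ evaluations, even if $T$ is known to be affine.*

(ii) *A randomized method that succeeds with probability at least $1/2$ for every such $T$ needs at least $c\sqrt{d/\log d}$ evaluations.*

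*Proof* The span of finitely many disjointly supported unit vectors is isometric to a finite-dimensional $\ell_p$ space and is the range of a norm-one projection $P$. A mapping $T$ on this span has the same fixed points as $TP$. If $x$ is a $(K,\varepsilon)$-solution for $TP$, then $Px$ is one for $T$. It therefore suffices to construct examples in dimension at most $d$. We use normalized counting measure, so that the constant vector $\mathbf1$ has norm $1$.

Take $V$ from Lemma 2.4(ii), and put $s=\|V\|_p$. Choose $0<\nu<1/2$ so small that

$$\rho:=\|1+V\|_p+\nu s\quad\text{satisfies}\quad K\rho+3\nu<1. \tag{3.2}$$

Set $\varepsilon_0=\nu$.

(i) Run the method on $T_0\equiv\mathbf1$. Let $y_1,\dots,y_N$ be its evaluation points and $x$ its output. Then $\|x\|\ge1-\nu$.

Let $w_-<0<w_+$ be the values of $JV$. The polytope

$$\{w\in[w_-,w_+]^d:\ \langle\mathbf1,w\rangle=0,\ \langle y_i,w\rangle=0\text{ for }i\le N\}$$

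contains $0$. Choose a vertex $w$. At most $N+1$ of its coordinates lie outside $\{w_-,w_+\}$. Since $w$ and $JV$ both have mean zero, the proportions of coordinates equal to $w_\pm$ differ from $\mathbb P\{JV=w_\pm\}$ by $O((N+1)/d)$. If $(N+1)/d$ is sufficiently small, then $v=J^{-1}w$ is nonzero and $\|\mathbf1+v\|\le\rho$.

The affine mapping

$$T_1y=\mathbf1+\frac{\langle y,Jv\rangle}{\|v\|^p}\,v \tag{3.3}$$

is nonexpansive, fixes $\mathbf1+v$, and agrees with $T_0$ at every $y_i$. The method therefore returns the same $x$ for $T_1$. This requires $\|x\|\le K\rho+\nu$, contradicting (3.2).

(ii) We first find $\lambda>0$ such that

$$\mathbb E\,e^{-\lambda\xi_y}\le1\quad\text{for all }y\in\mathbb R,\qquad \xi_y:=|y-V|^p-|V|^p. \tag{3.4}$$

For $|y|\ge2\max|V|$ we have $\xi_y\ge0$. On the remaining interval, $|\xi_y|\le C'|y|$ and $\mathbb E\xi_y\ge c'y^2$ for some $C',c'>0$. Indeed, $y\mapsto\mathbb E\xi_y$ is strictly convex, vanishes at $0$ together with its derivative, and has positive second derivative there. The inequality $e^{-t}\le1-t+t^2$, valid for $|t|\le1$, now gives (3.4) for small $\lambda$.

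Divide $bk$ coordinates into $b$ blocks of length $k$, each with its normalized norm. Choose $k$ so that $k\,\mathbb P\{V=V_1\}$ is an integer. Let $v_1,\dots,v_b$ be independent and uniformly distributed among the vectors in $\mathbb R^k$ whose empirical distribution is the law of $V$. Then $\|v_i\|=s$. Put

$$r_i=1-i\nu/b,\qquad z_i=\mathbf1+r_iv_i,$$

and define $T$ blockwise by

$$(Tx)_1=z_1,\qquad (Tx)_{i+1}=\mathbf1+\Big(r_{i+1}-\frac{\|x_i-z_i\|}{s}\Big)_+v_{i+1}\quad(1\le i<b). \tag{3.5}$$

Block $i+1$ of $Tx$ is a $1$-Lipschitz function of block $i$ of $x$, so $T$ is nonexpansive. It fixes $z=(z_i)$, and $\|z\|\le\rho$.

Say that $x$ *hits* block $i<b$ if $\|x_i-z_i\|<r_{i+1}s$. For a fixed $x$, put $y=(x_i-\mathbf1)/r_i$. A hit implies $\|y-v_i\|\le(1-\nu/b)s$, and hence

$$\sum_{j=1}^k\big(|y_j-v_{ij}|^p-|v_{ij}|^p\big)\le-k\nu s^p/b.$$

For independent copies of $V$, (3.4) bounds the probability of this inequality by $e^{-\lambda k\nu s^p/b}$. The law of $v_i$ is obtained by conditioning such copies on the mode of a binomial distribution, an event of probability at least $1/(k+1)$. The probability of a hit is therefore at most

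$$\pi_0=(k+1)e^{-\lambda k\nu s^p/b}.$$

We can choose $k=O(b\log b)$ so that $b^2\pi_0<1/2$.

Suppose the method uses $N$ evaluations, where $N+1\le\nu b$, and fix its random seed. Let $T^{(n)}$ be obtained from $T$ by replacing all output blocks after the $n$th with $\mathbf1$. This mapping depends only on $v_1,\dots,v_n$. Consider an auxiliary run in which the $n$th query $x^n$ is answered by $T^{(n)}x^n$, and call the output $x^{N+1}$.

Each $x^n$ depends only on $v_1,\dots,v_{n-1}$. With probability greater than $1/2$, no $x^n$ hits a block $i\ge n$. On that event $Tx^n=T^{(n)}x^n$ for all $n\le N+1$. The auxiliary run is then the actual run, and

$$\|Tx^{N+1}\|\ge(1-\nu)^{1/p}\ge1-\nu.$$

A $(K,\varepsilon)$-solution would instead satisfy $\|Tx^{N+1}\|\le K\rho+2\nu<1-\nu$.

Averaging over the seed, we find a mapping (3.5) on which the method fails with probability greater than $1/2$. The dimension used is $O(b^2\log b)$, so we may take $b$ of order $\sqrt{d/\log d}$. □

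We now construct the method for $K=1$. For the rest of this section, $p\ne2$, $d\ge2$, and $X=\ell_p^d$ has its usual norm. The operator $A:X\to X$ is accretive and $L$-Lipschitz, and $Q=[-1,1]^d$. Fix

$$0<\delta\le\frac1{10d},\qquad \Lambda=\delta^{-C_1},$$

where $C_1$ is a sufficiently large constant depending only on $p$.

For a probability vector $w$, define the *mean*

$$M_w(y^1,\dots,y^k)=\operatorname*{argmin}_y\sum_jw_j\|y-y^j\|^p.$$

It is characterized by $\sum_jw_jJ(y-y^j)=0$ and acts coordinatewise. A *formula of depth $0$* is a variable. A *formula of depth at most $n$* is a mean of formulas of depth at most $n-1$.

On scalars, every formula is nondecreasing in each variable and commutes with all maps $t\mapsto at+b$. Its value therefore lies between its smallest and largest arguments, and it is $1$-Lipschitz for the maximum norm. Every convex combination of two points is a mean, so every convex combination of three points is a formula of depth at most $2$.

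**Lemma 3.1** *Let $\Phi$ be a formula of depth at most $n$, where $n\delta\le1$. Let $\eta>0$, and let $y^j\in2Q$ satisfy $\|Ay^j\|\le\eta$. There is $y'$ such that*

$$\|y'-\Phi(y^1,\dots,y^k)\|_\infty\le n\delta,\qquad \|Ay'\|\le\Lambda^n\eta.$$

*Proof* First consider a single mean $y=M_w(y^1,\dots,y^k)$, allowing $y^j\in3Q$. Put $\lambda=\delta/(\Lambda\eta)$ and $y'=R_\lambda y$. By (2.1),

$$\|y'-y^j\|\le\|y-y^j\|+\delta/\Lambda\le D:=1/\delta.$$

Apply (2.2) with $u=y-y^j$ and $h=y'-y$, and sum with weights $w_j$. The linear terms cancel, leaving

$$c_pD^{p-q}\|y'-y\|^q\le pD^{p-1}\delta/\Lambda.$$

For large $C_1$ this gives $\|y'-y\|\le\delta$. Then (2.1) gives $\|Ay'\|\le\Lambda\eta$.

For a general formula, use induction. Replace the values of its immediate subformulas by their approximations, which lie in $3Q$. This changes their mean by at most $(n-1)\delta$ in the maximum norm. Now apply the first paragraph with $\Lambda^{n-1}\eta$ in place of $\eta$. □

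The next lemma is the step of the construction that requires $p\ne2$.

**Lemma 3.2** *There is a formula $\Phi$ in three variables, of depth $O_p(\log(1/\delta))$, such that*

$$0\le\Phi(1,0,0),\ \Phi(0,1,0),\ \Phi(0,0,1)\le\delta.$$

*Proof* We need $\|\Phi(e_1,e_2,e_3)\|_\infty\le\delta$, where the $e_i$ are the unit vectors of $\mathbb R^3$. Let $M$ be the mean with three equal weights. Then

$$\tau:=M(1,0,0)=\frac1{1+2^{1/(p-1)}}\ne\frac13.$$

Put $\sigma=(1-3\tau)/12$, so that $0<|\sigma|\le1/12$. On the open tetrahedron

$$\Delta=\{x\in\mathbb R^3:\ x_1,x_2,x_3>0,\ x_0:=1-x_1-x_2-x_3>0\},$$

define $\psi(x)=\log(x_1x_2x_3/x_0^3)$. Given $x\in\Delta$, set

$$s_i=\frac{\sigma}{\partial_i\psi(x)}=\frac{\sigma}{1/x_i+3/x_0},\qquad x^{(i)}=x-\tau s+s_ie_i\quad(i=1,2,3),$$

where $s=(s_1,s_2,s_3)$. Since $M$ commutes with affine maps in each coordinate,

$$M(x^{(1)},x^{(2)},x^{(3)})=x. \tag{3.6}$$

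Passing from $x$ to $x^{(i)}$ changes each of $x_0,x_1,x_2,x_3$ by a relative amount of at most $|\sigma|$. Hence $x^{(i)}\in\Delta$. Using $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, we obtain

$$\psi(x^{(i)})\ge\psi(x)+(1-3\tau)\sigma-6\sigma^2=\psi(x)+6\sigma^2. \tag{3.7}$$

Start at $(\delta/2,\delta/2,\delta/2)$ and repeat this splitting for $\lceil\sigma^{-2}\log(2/\delta)\rceil$ generations. At the root, $\psi\ge-3\log(2/\delta)$. By (3.7), every leaf $x$ has $\psi(x)\ge3\log(2/\delta)$, and thus $x_0\le\delta/2$.

Replace each leaf $x$ by $x+x_0e_1$. This is a convex combination of $e_1,e_2,e_3$, hence the value of a formula of depth at most $2$. Recompute the tree by taking means as in (3.6). The root moves by at most $\delta/2$ in the maximum norm, which gives the required formula. □

From now on, $\Phi$ is this formula and $n$ is its depth. Fix $x\in Q$. For $S\subset\{1,\dots,d\}$, put

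$$E(S,r)=\{y:\ |y_i-x_i|\le r\ (i\in S),\quad |y_i|\le1+r\ (i\notin S)\}.$$

Call $S$ *$(r,\eta)$-matched* if some $y\in E(S,r)$ satisfies $\|Ay\|\le\eta$.

**Lemma 3.3** *Let $r\le1$, $\eta>0$ and $n\delta\le1$. Suppose that $S_1,S_2,S_3$ are $(r,\eta)$-matched, and that each element of $S$ belongs to at least two of them. Then $S$ is $(r+(n+3)\delta,\Lambda^n\eta)$-matched.*

*Proof* Choose points $y^1,y^2,y^3$ witnessing the hypothesis, and put $y=\Phi(y^1,y^2,y^3)$. All coordinates of $y$ have modulus at most $1+r$.

Let $i\in S$. Two of the numbers $y_i^j$ are within $r$ of $x_i$. Replacing them by $x_i$ changes the value of $\Phi$ by at most $r$. The third number is within $3$ of $x_i$, so by Lemma 3.2 the new value is within $3\delta$ of $x_i$. Thus $y\in E(S,r+3\delta)$. Apply Lemma 3.1. □

**Lemma 3.4** *Let $E_1\subset2Q$ be a box. Let $E_2$ be either $X$ or a closed half-space whose defining inequality involves at most two coordinates. For $0<\eta\le1$, there is a deterministic test using $O_p(d^2\log(L/(\delta\eta)))$ evaluations that either reports failure or returns $y$ with*

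$$\|Ay\|\le\Lambda\eta,\qquad \operatorname{dist}(y,E_j)\le\delta\quad(j=1,2). \tag{3.8}$$

*The test succeeds whenever some $z\in E_1\cap E_2$ satisfies $\|Az\|\le\eta$.*

*Proof* Each $E_j$ is the range of a known nonexpansive retraction $\Pi_j$. For a box, truncate the coordinates. For a half-space, note that every line in $\ell_p^2$ is the range of a nonexpansive affine projection, by the Hahn–Banach theorem. Leaving the other coordinates unchanged gives such a projection onto the boundary of the half-space. Use this projection outside the half-space and the identity inside. The resulting map is nonexpansive, as one sees by splitting a segment where it crosses the boundary.

Put $\gamma=1/\Lambda$ and $D=1/\delta$. Run the procedure of Lemma 2.7, for the number of steps stated there, on the accretive operator

$$B=\frac\gamma\eta A+(I-\Pi_1)+(I-\Pi_2),\qquad L_B=L/\eta+4.$$

Report failure unless it produces a point satisfying (3.8).

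Suppose that $z$ exists. Then $\|Bz\|\le\gamma$, so the procedure returns $y$ with $\|y-z\|\le5D$ and $\|By\|\le5D\gamma$. Since $\|\Pi_jy-z\|\le\|y-z\|$, inequality (2.2) and accretivity of the three summands give

$$
\begin{aligned}
\frac{c_p}{p}(5D)^{p-q}\|y-\Pi_jy\|^q
&\le\langle y-\Pi_jy,J(y-z)\rangle\\
&\le\langle By-Bz,J(y-z)\rangle\le6D\gamma(5D)^{p-1}.
\end{aligned}
$$

For large $C_1$, it follows that $\|y-\Pi_jy\|\le\delta$. Then $(\gamma/\eta)\|Ay\|\le5D\gamma+2\delta\le1$, which proves (3.8). □

**Lemma 3.5** *Let $|S|=2$ and $0<\eta\le1$. Suppose that $S$ is not $(9\delta,\Lambda^3\eta)$-matched. Then $O(\log(1/\delta))$ tests with tolerance $\eta$ suffice to find a vector $a$, supported on $S$ and of Euclidean length $1$, such that*

$$\langle a,z-x\rangle<-\delta\quad\text{for all }z\in Q\cap A^{-1}0. \tag{3.9}$$

*Proof* Identify vectors supported on $S$ with the Euclidean plane. To test a unit vector $a$, use

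$$E_1=Q,\qquad E_2=\{y:\langle a,y-x\rangle\ge-\delta\}.$$

Failure proves (3.9). Success gives a point $y$ for which $g=(y-x)|_S$ satisfies $|g|\le3$ and $\langle a,g\rangle\ge-3\delta$. Put $g'=g+3\delta a$. Then $|g'|\le4$ and $\langle a,g'\rangle\ge0$.

Call a unit vector $b$ *covered* if $\langle b,g'\rangle\ge0$ for some $g'$ found so far. After one success, the uncovered vectors form a possibly empty arc of length at most $\pi$. Always test the midpoint of this arc. Each success intersects it with an open half-circle, or the empty set, missing the midpoint. The length is therefore at least halved.

Suppose that all tests succeed until the length is at most $\delta$. Every unit vector $b$ is then within $\delta$ of a covered vector, so $\langle b,g\rangle\ge-7\delta$ for one of the vectors $g$ found. The convex hull of these vectors is consequently within $7\delta$ of the origin.

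By Carathéodory's theorem, a convex combination of three returned points lies in $E(S,7\delta)$. Lemma 3.1, with depth $2$, shows that $S$ is $(9\delta,\Lambda^3\eta)$-matched. This is a contradiction, so one of the tests fails. □

We now fix the parameters. Put

$$\omega=\log(dL/\varepsilon),\qquad H=\lceil5\log d\rceil,\qquad \delta=c_0\Big(\frac{\varepsilon}{Ld^2}\Big)^2.$$

For $0\le l\le H$, let

$$r_l=(l+1)(n+9)\delta,\qquad \eta_l=\Lambda^{(l+1)(n+3)}\eta,$$

where $\eta$ is determined by $\eta_H=\varepsilon/2$. Since $n\delta=O_p(\sqrt\delta)$ and $H=O(d)$, a sufficiently small $c_0=c_0(p)>0$ gives

$$Ld\,r_H\le\varepsilon/2,\qquad \log(1/\delta)=O_p(\omega),\qquad \log(1/\eta)=O_p(\omega^3). \tag{3.10}$$

In particular, the size restrictions in the preceding lemmas hold.

**Theorem 3.3** *Let $p\ne2$ and $d\ge2$, and let $A:\ell_p^d\to\ell_p^d$ be accretive and $L$-Lipschitz. Given $x\in Q$ with $\|Ax\|>\varepsilon$, a deterministic method finds a Euclidean unit vector $a$, with at most two nonzero coordinates, that satisfies (3.9). It uses $O_p(d^2\omega^4)$ evaluations.*

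*Proof* We maintain a set $S$ and a level $l$ such that $S$ is not $(r_l,\eta_l)$-matched. Initially, $S=\{1,\dots,d\}$ and $l=H$. This is permissible, because a match would give $\|Ax\|\le\eta_H+Ld\,r_H\le\varepsilon$.

If $|S|\ge3$, partition $S$ into three parts whose sizes differ by at most one. Let $S_1,S_2,S_3$ be their complements in $S$. Then $2\le|S_j|\le\frac45|S|$. For each $j$, run the test with $E_1=E(S_j,r_{l-1})$, $E_2=X$ and tolerance $\eta_{l-1}$.

If all three tests succeeded, each $S_j$ would be $(r_{l-1}+\delta,\Lambda\eta_{l-1})$-matched. By Lemma 3.3, $S$ would be $(r_l,\eta_l)$-matched. Hence some test fails, and the corresponding $S_j$ is not $(r_{l-1},\eta_{l-1})$-matched. Replace $(S,l)$ by $(S_j,l-1)$.

Since $(4/5)^Hd\le1$, we reach a pair $S$ at some level $l\ge0$. This pair is not $(9\delta,\Lambda^3\eta)$-matched, so Lemma 3.5 produces $a$. Altogether there are $O_p(\omega)$ tests. By (3.10), each uses $O_p(d^2\omega^3)$ evaluations. □

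**Theorem 3.4** *Let $p\ne2$ and $d\ge2$. Let $A:\ell_p^d\to\ell_p^d$ be accretive and $L$-Lipschitz, with a zero in $Q$. Let $f:\ell_p^d\to\mathbb R$ be a known convex $1$-Lipschitz function. With $O_p(d^3\log^5(dL/\varepsilon))$ evaluations of $A$, a deterministic method finds $x\in Q$ such that*

$$\|Ax\|\le\varepsilon,\qquad f(x)\le\min_{Q\cap A^{-1}0}f+\varepsilon.$$

*In particular, taking $f=\|\cdot\|$ gives a $(1,\varepsilon)$-solution for every $A\in\mathcal A_L(\ell_p^d)$.*

*Proof* We use the classical center-of-gravity method [15]. Start with $P_0=Q$, and let $x_k$ be the centroid of $P_k$.

If $\|Ax_k\|>\varepsilon$, obtain $a_k$ from Theorem 3.3. Otherwise, record $x_k$ and choose $a_k\in\partial f(x_k)$. If this subgradient is zero, return $x_k$. In the remaining cases, put

$$P_{k+1}=\{y\in P_k:\langle a_k,y-x_k\rangle\le0\}.$$

Grünbaum's inequality [23] gives $\operatorname{vol}P_{k+1}\le(1-1/e)\operatorname{vol}P_k$.

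Let $z$ minimize $f$ on $Q\cap A^{-1}0$, and put $Q'=z+\frac\delta4(Q-z)\subset Q$. Every $y\in Q'$ satisfies $\|y-z\|_\infty\le\delta/2$. By (3.9), cuts supplied by Theorem 3.3 remove no point of $Q'$.

After $O(d\log(1/\delta))$ steps, $\operatorname{vol}P_k<\operatorname{vol}Q'$. Some $y\in Q'$ has therefore been removed by a subgradient cut at a recorded point $x_j$. For that point,

$$f(x_j)<f(y)\le f(z)+d\delta\le f(z)+\varepsilon.$$

Return the recorded point with the smallest value of $f$. The total cost is $O_p(d\omega\cdot d^2\omega^4)$. □

Theorems 3.1, 3.2 and 3.4 together prove Theorem 1.1.

**Remark 3.1** The threshold $\kappa_p$ is exact, but the power of $d$ below the threshold is not determined. For deterministic methods it lies between $1$ and $3$. Theorem 3.4 does not assert polynomial running time, since we give no efficient procedure for computing the points in Lemma 2.6.

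## 4 Applications

The results above apply directly to Lipschitz pseudocontractions $T:X\to X$ through $A=I-T$. We consider two further problems.

**Problem 4.1** Let $C\subset X$ be the range of a known nonexpansive retraction $\Pi$, for example an order interval or the positive cone. Approximate the minimum-norm fixed point $x^*$ of a nonexpansive mapping $T:C\to C$.

**Theorem 4.1** *In Problem 4.1, assume $\|x^*\|\le1$. One can find $y\in C$ with*

$$\|y-Ty\|\le\varepsilon,\qquad \|y\|\le K\|x^*\|+2\varepsilon.$$

*For $K=\kappa_p$ this takes $O(\varepsilon^{-1}\log(1/\varepsilon))$ evaluations in every $L_p(\mu)$. For $K=1$ it takes $O_p(d^3\log^5(d/\varepsilon))$ evaluations in $\ell_p^d$, where $p\ne2$ and $d\ge2$.*

*Proof* The operator $A=I-T\Pi$ belongs to $\mathcal A_2(X)$, and its zeros are the fixed points of $T$. If $x$ is a $(K,\varepsilon)$-solution, then $y=T\Pi x$ satisfies

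$$\|y-x\|\le\varepsilon,\qquad \|y-Ty\|=\|T\Pi x-T\Pi y\|\le\varepsilon.$$

For $K=1$, apply Theorem 3.4. For $K=\kappa_p$, follow the proof of Theorem 3.1, but approximate $R_{1/\gamma}0$ by iterating the contraction $T\Pi/(1+\gamma)$. □

**Problem 4.2** Construct a sequence converging in norm to the solution of (1.2), using finitely many evaluations for each term.

**Theorem 4.2** *Let $\mu$ be a probability measure, $p\ne2$ and $X=L_p(\mu)$. The following are equivalent.*

(i) *$X$ is separable.*

(ii) *One deterministic method solves Problem 4.2 for every Lipschitz accretive $A:X\to X$ having a zero, without knowing the Lipschitz constant.*

(iii) *One deterministic method solves Problem 4.2 for every $A=I-T$, where $T:X\to X$ is affine and nonexpansive, with a fixed point in the unit ball.*

*Proof* Assume (i), and choose a dense sequence $(u_j)$ with $\|u_j\|\le\sqrt j$. At stage $k$, for each $j\le k$, start from $u_j$ and perform $k^5$ steps of

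$$x\longmapsto x-\frac1{8k^3}\Big(Ax+\frac{x-u_j}{k}\Big).$$

Call the result $x_{kj}$, and let $x_k$ be one of these $k$ points with least norm.

Nonexpansiveness of the resolvent gives

$$\|u_j-R_ku_j\|\le2\|u_j-x^*\|=O(\sqrt k),\qquad \|R_ku_j\|\le\|x^*\|+\|u_j-x^*\|.$$

For large $k$, the operator $A$ is $k$-Lipschitz. Lemma 2.5 then gives $\|x_{kj}-R_ku_j\|=O(\sqrt k\,e^{-k/32})$, uniformly in $j\le k$. By (2.1), $Ax_k\to0$. By density of $(u_j)$, $\limsup\|x_k\|\le\|x^*\|$. Lemma 2.1 proves (ii), and (ii) clearly implies (iii).

Now suppose that $X$ is not separable. By Maharam's theorem [24], there is a set $\Omega_0$ of positive measure whose normalized measure algebra is that of $[0,1]^\Gamma$ for some uncountable $\Gamma$. Put $e=\mathbf1_{\Omega_0}$. Run a method satisfying (iii) on $T_0\equiv e$. Its iterates converge to $e$.

The restrictions to $\Omega_0$ of all its evaluation points depend on only countably many coordinates. Take $V$ from Lemma 2.4(ii) with $K=1$. Let $v$ vanish outside $\Omega_0$, and on $\Omega_0$ let it be a function of an unused coordinate with the law of $V$. By independence, $Jv$ annihilates $e$ and every evaluation point.

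The method therefore produces the same iterates for the affine nonexpansive mapping

$$T_1y=e+\frac{\langle y,Jv\rangle}{\|v\|^p}\,v.$$

But $T_1$ fixes $e+v$, and $\|e+v\|<\|e\|$. This contradicts (iii). □

## References

1. Zhou, Y, Zhou, H, Wang, P: Iterative methods for finding the minimum-norm solution of the standard monotone variational inequality problems with applications in Hilbert spaces. J. Inequal. Appl. **2015**, 135 (2015)
2. Yao, Y, Marino, G, Xu, H-K, Liou, Y-C: Construction of minimum-norm fixed points of pseudocontractions in Hilbert spaces. J. Inequal. Appl. **2014**, 206 (2014)
3. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
4. Bruck, RE: A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. J. Math. Anal. Appl. **48**, 114-126 (1974)
5. Bakushinskii, AB, Polyak, BT: On the solution of variational inequalities. Sov. Math. Dokl. **15**, 1705-1710 (1974)
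6. Reich, S: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287-292 (1980)
7. Matsushita, S, Takahashi, W: Approximating fixed points of nonexpansive mappings in a Banach space by metric projections. Appl. Math. Comput. **196**, 422-425 (2008)
8. Diakonikolas, J: Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion. arXiv:2506.17698
9. Bravo, M, Cominetti, R, Lee, J: Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996
10. Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. Preprint, arXiv:2612.31196
11. Haslebacher, S, Lill, J, Schnider, P, Weber, S: Query-efficient fixpoints of $\ell_p$-contractions. In: Proceedings of FOCS (2025)
12. Beauzamy, B, Maurey, B: Points minimaux et ensembles optimaux dans les espaces de Banach. J. Funct. Anal. **24**, 107-139 (1977)
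13. Davis, WJ, Enflo, P: Contractive projections on $\ell_p$ spaces. In: Analysis at Urbana I. London Math. Soc. Lecture Note Ser., vol. 137. Cambridge University Press, Cambridge (1989)
14. Baker, KA, Pixley, AF: Polynomial interpolation and the Chinese remainder theorem for algebraic systems. Math. Z. **143**, 165-174 (1975)
15. Nemirovski, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
16. Nemirovski, A: On parallel complexity of nonsmooth convex optimization. J. Complex. **10**, 451-463 (1994)
17. Martin, RH: A global existence theorem for autonomous differential equations in a Banach space. Proc. Am. Math. Soc. **26**, 307-314 (1970)
18. Browder, FE: Semicontractive and semiaccretive nonlinear mappings in Banach spaces. Bull. Am. Math. Soc. **74**, 660-665 (1968)
19. Xu, Z-B, Roach, GF: Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. J. Math. Anal. Appl. **157**, 189-210 (1991)
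20. Franchetti, C: The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. Boll. Unione Mat. Ital. B (7) **4**, 803-821 (1990)
21. Shargorodsky, E, Sharia, T: Sharp estimates for conditionally centered moments and for compact operators on $L^p$ spaces. Math. Nachr. **296**, 368-381 (2023)
22. Rado, R: A theorem on general measure. J. Lond. Math. Soc. **21**, 291-300 (1946)
23. Grünbaum, B: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257-1261 (1960)
24. Maharam, D: On homogeneous measure algebras. Proc. Natl. Acad. Sci. USA **28**, 108-111 (1942)
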